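# Aggregative Variational Inequalities on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniqueness theorem of von Mouche and Szidarovszky for aggregative variational inequalities requires all coordinates to respond to the same sum. We keep its continuity and single crossing assumptions, and let coordinate $i$ respond to its own aggregate $(G\mathbf x)_i$, where $G$ is a nonnegative matrix with unit diagonal. Upper bounds on the coordinates are allowed. We characterise the matrices for which these assumptions always leave at most one solution with positive aggregates. A symmetric $G$ has this property if and only if it is positive semidefinite. Inverse M-matrices and totally nonnegative matrices have it too, and recognising it in general is coNP-hard. If such a $G$ has positive entries, two spectral radius inequalities are necessary and sufficient for a nonzero solution to exist. We apply the results to network games and to Cournot oligopolies with differentiated products.

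**Keywords** Variational inequality · Selten–Szidarovszky technique · Share function · Network game · Spectral radius

**Mathematics Subject Classification** 90C33 · 91A10 · 91A43 · 15B48

## 1 Introduction

Uniqueness for a finite dimensional variational inequality is usually derived from a global property of its operator, such as strict monotonicity or the P-property [9]. An aggregative structure permits another approach, which goes back to Selten [17] and Szidarovszky [18]. One fixes the aggregate, solves for each coordinate separately, and asks whether the coordinates add up to the chosen value. This Selten–Szidarovszky technique (SS-technique) was developed for games in, among other places, [6, 13].

Von Mouche and Szidarovszky [19] carried the technique over to variational inequalities on $\mathbb R^n_+$ with components $-t_i(x_i,\sum_jx_j)$. Their main result assumes that each $t_i$ crosses zero at most once, and from above, on horizontal lines (Assumption LFH′) and on rays (Assumption RA). Together with boundary conditions this gives a unique nonzero solution [19, Theorems 3.4 and 4.2], and hence a unique nonzero Nash equilibrium for sum-aggregative games [19, Theorem 5.1]. The sequel [20] again deals with a single sum.

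Our purpose is to find out for which linear aggregates this theorem is true. Let $N=\{1,\dots,n\}$, let $\mathbf X$ be a product of intervals $[0,m_i]$ or $\mathbb R_+$, and let $G$ be an *aggregation matrix*, i.e. a nonnegative $n\times n$ matrix with unit diagonal. We consider

$$\mathrm{AVI}(G):\qquad \mathbf T(\mathbf x^\star)\cdot(\mathbf x-\mathbf x^\star)\ge0\quad(\mathbf x\in\mathbf X),\tag{1}$$

where

$$T_i(\mathbf x):=-t_i\big(x_i,(G\mathbf x)_i\big).\tag{2}$$

As in [19], $t_i$ is continuous except possibly at $(0,0)$, where its value is arbitrary. So the solutions of interest are the *proper* ones, those for which every aggregate $(G\mathbf x)_i$ is positive. If $G$ has positive entries, proper just means nonzero. The problem of [19] is the case $G=J$, the matrix of ones.

For a general $G$ the reduction to a scalar equation is lost, and the aggregate vectors of two solutions need not be ordered. We use instead the following observation: the shares $\sigma_i=x_i/(G\mathbf x)_i$ of a proper solution satisfy

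$$r(\sigma):=\rho\big(\operatorname{diag}(\sigma)G\big)=1,$$

with $\rho$ the spectral radius. For $G=J$ this says that shares sum to one.

Section 2 studies a class of matrices that we call admissible. A symmetric aggregation matrix is admissible exactly when it is positive semidefinite (Theorem 2.1). Theorem 2.2 gives non-symmetric families, settles the case $n=3$ and shows that recognition is coNP-hard.

Section 3 contains the main results, Theorems 3.3 and 3.4. *Assumptions LFH′ and RA guarantee at most one proper solution if and only if $G$ is admissible. If they hold and $G$ is admissible with positive entries, then a nonzero solution exists if and only if*

$$r(\underline{\mathbf s})<1<r(\overline{\mathbf s}),\tag{3}$$

*where $\overline{\mathbf s}$ and $\underline{\mathbf s}$ are the limits of the share functions at $0$ and at infinity.* Already for $G=J$ this contains Theorems 3.3, 4.1 and 4.3(3) of [19] and the uniqueness statements of its Theorems 3.4 and 4.2. For symmetric positive semidefinite $G$ we also show that the shares of the proper solution solve a concave programme (Theorem 3.5). Section 4 turns to games, and Theorem 4.1 extends [19, Theorem 5.1].

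The closest results for individual aggregates come from network games. Bramoullé, Kranton and D'Amours [4] discovered the role of the lowest eigenvalue for linear best replies, and Allouch [1] extended it to nonlinear decreasing ones. Increasing concave maps and games of complements are treated in [15] and [2]. Parise and Ozdaglar [16] allow non-monotone best replies under a bound on the interaction strength times a norm of the network; their lowest eigenvalue condition concerns strategic substitutes. See also [22] for an approach by transformations of the variational inequality. For undirected networks, our Proposition 4.2 uses the lowest eigenvalue only to bound downward slopes. Upward movements are restricted by a decreasing ratio condition, and both may occur in one best reply. We do not know of an earlier theorem of this kind. It does not contain the contraction results of [16], which need no ratio condition.

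Several ingredients are borrowed. The crossing conditions and the monotonicity of shares come from [6, 19], and for $G=J$ general strategy intervals already occur in [6]. Condition (3) resembles the eigenvalue conditions of Brezis and Oswald [5] for sublinear elliptic equations. Saturated points, and their construction by perturbation, follow the treatment of population dynamics in [11]. The proof of Lemma 2.2(b) is an eigenvalue monotonicity argument in the spirit of [8]. Convexity of $r$ is studied in [10], and a concave programme for equilibrium shares in proportional allocation is used in [14].

Appendix A lists the matrix facts we need. Appendix B proves the complexity statement.

## 2 Admissible Matrices

### 2.1 Setting

In this section $G$ is a nonnegative $n\times n$ matrix with arbitrary diagonal. Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry. We write $D_{\mathbf k}=\operatorname{diag}(\mathbf k)$, $k_i^+=\max(k_i,0)$ and $\mathbf 1=(1,\dots,1)$. For $\alpha\subseteq N$, $G[\alpha]$ is the principal submatrix and $G/\alpha$ its Schur complement. The labels (M1)–(M7) refer to Appendix A.

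For $\sigma\in\mathbb R^n_+$ let $r(\sigma):=\rho(D_\sigma G)$. We put $r(\sigma):=+\infty$ if some $\sigma_i=+\infty$.

**Lemma 2.1** *Let $\sigma,\tau\in\mathbb R^n_+$ with $r(\tau)\le1$. If $\sigma_i<\tau_i$ whenever $\sigma_i>0$, then $r(\sigma)<1$.* ⋄

**Proof** There is $\theta\in[0,1[$ with $\sigma\le\theta\tau$. Apply (M1). □

### 2.2 Admissibility

**Definition 2.1** $G$ is *admissible* if $\det(I-D_{\mathbf k}G)\ne0$ for every $\mathbf k\in\mathbb R^n$ with $r(\mathbf k^+)<1$. ⋄

The negative entries of $\mathbf k$ are unrestricted. For $\sigma\in\mathbb R^n_+$ with $r(\sigma)<1$, put

$$Q_\sigma:=G(I-D_\sigma G)^{-1}=G+GD_\sigma G+\cdots\ \ge\ G.$$

**Proposition 2.1**

1. *$G$ is admissible if and only if $Q_\sigma$ is a $P_0$-matrix for every $\sigma\in\mathbb R_+^n$ with $r(\sigma)<1$. In particular, an admissible matrix is a $P_0$-matrix.*
2. *Suppose $r(\sigma)<1$, $\emptyset\ne\alpha\ne N$ and $G[\alpha]$ is invertible. Then, with $\beta=N\setminus\alpha$,*
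$$\det(I-D_\sigma G)\det Q_\sigma[\alpha]=\det G[\alpha]\,\det\big(I-D_\sigma[\beta]\,(G/\alpha)\big).\tag{4}$$
3. *Admissibility is preserved under limits, and under multiplication on either side by a diagonal matrix with positive diagonal.* ⋄

**Proof** 1. For $r(\sigma)<1$ and $\mathbf d\in\mathbb R^n$ we have $I-D_{\sigma-\mathbf d}G=(I+D_{\mathbf d}Q_\sigma)(I-D_\sigma G)$. So, by (M4),

$$\det(I-D_{\sigma-\mathbf d}G)=\det(I-D_\sigma G)\sum_{\alpha\subseteq N}\det Q_\sigma[\alpha]\prod_{i\in\alpha}d_i.\tag{5}$$

The first factor on the right is positive by (M3), and the term $\alpha=\emptyset$ of the sum is $1$. If every $Q_\sigma$ is a $P_0$-matrix, then $\sigma=\mathbf k^+$ and $\mathbf d=\mathbf k^+-\mathbf k$ give $\det(I-D_{\mathbf k}G)>0$.

Conversely, let $G$ be admissible. For $\mathbf d\ge\mathbf 0$ we have $(\sigma-\mathbf d)^+\le\sigma$, so (5) is nonzero. By continuity it is positive for all $\mathbf d\geq \mathbf 0$. Taking $d_i=\lambda$ on $\alpha$ and $d_i=0$ elsewhere, and letting $\lambda\to+\infty$, gives $\det Q_\sigma[\alpha]\ge0$. Finally, $Q_{\mathbf 0}=G$.

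2. The left side of (4) is the coefficient of $\prod_{i\in\alpha}d_i$ in (5). By linearity of the determinant in each row, this coefficient is

$$\det\begin{pmatrix}G_{\alpha\alpha}&G_{\alpha\beta}\\-D_\sigma[\beta]G_{\beta\alpha}&I-D_\sigma[\beta]G_{\beta\beta}\end{pmatrix}.\tag{6}$$

Now take the Schur complement of the upper left block.

3. The criterion in part 1 passes to limits, because the spectral radius is continuous. For $D,D'$ diagonal with positive diagonal, $D_{\mathbf k}DGD'$ is similar to $D'D_{\mathbf k}DG$, and likewise for $\mathbf k^+$. □

### 2.3 Symmetric Matrices

**Theorem 2.1** *A symmetric nonnegative matrix is admissible if and only if it is positive semidefinite.* ⋄

**Proof** Suppose $G$ is positive semidefinite and $r(\mathbf k^+)<1$. Let $H=G^{1/2}$. By (M3), the symmetric matrix $HD_{\mathbf k^+}H$ has spectral radius $r(\mathbf k^+)$. So for $\mathbf v\ne\mathbf 0$,

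$$\mathbf v\cdot HD_{\mathbf k}H\mathbf v\le\mathbf v\cdot HD_{\mathbf k^+}H\mathbf v<\|\mathbf v\|^2.$$

Thus $\det(I-D_{\mathbf k}G)=\det(I-HD_{\mathbf k}H)>0$.

If $G$ has an eigenvalue $\lambda<0$, then $\mathbf k=\lambda^{-1}\mathbf 1$ satisfies $r(\mathbf k^+)=0$ and $\det(I-D_{\mathbf k}G)=0$. □

In particular, $J$ is admissible.

### 2.4 Non-symmetric Matrices

Call a square matrix $A$ *balanced* if $EAE\ge0$ for some diagonal $E$ with diagonal entries $\pm1$.

**Lemma 2.2** *A nonnegative P-matrix $G$ is admissible if it satisfies one of the following conditions.*

*(a) $|G/\alpha|\le G[N\setminus\alpha]$ whenever $\emptyset\ne\alpha\ne N$.*

*(b) $G/\alpha$ is balanced whenever $\emptyset\ne\alpha\ne N$.* ⋄

**Proof** Fix $\sigma$ with $r(\sigma)<1$. We have $\det Q_\sigma>0$. By Proposition 2.1 and (M3), it suffices to prove

$$\rho\big(D_\sigma[\beta]\,(G/\alpha)\big)<1\qquad(\alpha\ne N,\ \beta=N\setminus\alpha).\tag{7}$$

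Under (a) this follows from (M1).

Under (b) we use induction on $\#\alpha$, the case $\alpha=\emptyset$ being $r(\sigma)<1$. Suppose (7) holds for $\alpha$, let $j\in\beta$, and suppose $\beta'=\beta\setminus\{j\}\ne\emptyset$. Choose $E$ with $A=E(G/\alpha)E\ge0$. Since $G$ is a P-matrix, $a_{jj}>0$. For $\theta\in[0,1]$ and $S=\theta D_\sigma[\beta]$ we have $\rho(SA)<1$. Formula (4), applied to $A$ and $\{j\}$, gives

$$a_{jj}\det\big(I-\theta D_\sigma[\beta'](A/\{j\})\big)=\det(I-SA)\,\big(A(I-SA)^{-1}\big)_{jj}>0.$$

By (M5), $A/\{j\}=E[\beta']\,\big(G/(\alpha\cup\{j\})\big)\,E[\beta']$. Hence $D_\sigma[\beta']\big(G/(\alpha\cup\{j\})\big)$ has no real eigenvalue $\ge1$. By (b) it is similar to a nonnegative matrix, so its spectral radius is an eigenvalue. This proves (7) for $\alpha\cup\{j\}$. □

**Theorem 2.2**

1. *The inverse of a nonsingular M-matrix is admissible.*
2. *Every totally nonnegative matrix is admissible.*
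3. *A $3\times3$ aggregation matrix is admissible if and only if $0\le\det G\le1-g_{ij}g_{ji}$ for all $i\ne j$.*
4. *Deciding whether an aggregation matrix with positive rational entries is admissible is coNP-hard.* ⋄

**Proof** 1. Let $G=M^{-1}$. By (M5) and (M6), $G$ is a nonnegative P-matrix and $G/\alpha=M[N\setminus\alpha]^{-1}\ge0$. Apply Lemma 2.2(b).

2. By (M7) and Proposition 2.1(3), we may suppose that all minors of $G$ are positive. For $i\notin\alpha$ put $e_i=(-1)^{\#\{l\in\alpha\mid l>i\}}$. Sorting the rows and columns of the bordered minor in (M5) shows that $(G/\alpha)_{ij}$ has sign $e_ie_j$. Apply Lemma 2.2(b).

3. We check the principal minors of $Q_\sigma$. Those of order one are nonnegative, and $\det Q_\sigma$ has the sign of $\det G$. For $\alpha=N\setminus\{j\}$, $\det Q_\sigma[\alpha]$ has the sign of (6), whether or not $G[\alpha]$ is invertible. Here (6) equals $\det G[\alpha]-\sigma_j\det G$. Subject to $r(\sigma)<1$, the coordinate $\sigma_j$ takes exactly the values in $[0,1[$. Proposition 2.1(1) now gives the result.

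4. See Appendix B. □

Weak interaction alone does not imply admissibility. Let $n=3$, $g_{12}=g_{23}=g_{31}=a>0$ and $g_{21}=g_{32}=g_{13}=0$, with unit diagonal. Then $\det G=1+a^3>1$, so $G$ is not admissible, however small $a$ is.

## 3 SS-Technique with Individual Aggregates

### 3.1 Setting

From now on $G$ is an aggregation matrix. For $i\in N$, either $X_i=[0,m_i]$ with $0<m_i<+\infty$, or $X_i=\mathbb R_+$ and $m_i=+\infty$. Let $\mathbf X=\prod_iX_i$ and

$$\Delta_i:=\{(x,y)\in X_i\times\mathbb R_+\mid x\le y\},\qquad\Delta_i^+:=\Delta_i\setminus\{(0,0)\}.$$

Each $t_i:\Delta_i\to\mathbb R$ is supposed to be continuous on $\Delta_i^+$.

Call a pair $(x,y)$ *stationary* for $i$ if it belongs to $\Delta_i$ and

$$x>0\Rightarrow t_i(x,y)\ge0,\qquad x<m_i\Rightarrow t_i(x,y)\le0.\tag{8}$$

Varying one coordinate at a time in (1) shows that $\mathbf x$ solves $\mathrm{AVI}(G)$ if and only if $(x_i,(G\mathbf x)_i)$ is stationary for every $i$.

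### 3.2 Assumptions

Following [19], a function $g$ on an interval has the *AMSCFA-property* (At Most Single Crossing From Above) if $g(z)=0$ implies that $g$ is positive to the left of $z$ and negative to the right of $z$. If $g$ is also continuous, the intermediate value theorem gives

$$a<a'\ \wedge\ g(a')\ge0\ \Rightarrow\ g(a)>0.\tag{9}$$

Our two assumptions, each made for every $i\in N$, are those of [19], restricted to $\Delta_i$.

- **LFH′.** For every $y>0$, the function $t_i(\cdot,y)$ on $X_i\cap[0,y]$ has the AMSCFA-property.
- **RA.** For every $\mu\in\,]0,1]$, the function $\lambda\mapsto t_i(\mu\lambda,\lambda)$ on $\{\lambda>0\mid\mu\lambda\in X_i\}$ has the AMSCFA-property.

We call $i$ of *type $I^+$* if $t_i(\lambda,\lambda)>0$ for all small $\lambda>0$. For comparison we also need the following assumptions of [19], where $X_i=\mathbb R_+$.

- **DIFF.** $t_i$ is continuously partially differentiable on $\Delta_i^+$.
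- **LFH.** $D_1t_i<0$ at each zero of $t_i$ in $\Delta_i^+$.
- **DIR.** $xD_1t_i+yD_2t_i<0$ at each zero $(x,y)$ of $t_i$ with $x>0$.
- **EC.** For some $\bar x_i>0$, $t_i(x,y)<0$ whenever $\bar x_i\le x\le y$.

Together, DIFF, LFH and DIR imply LFH′ and RA [19, Sect. 4.2].

### 3.3 Properties of the Share Functions

In this subsection and the next, LFH′ and RA are supposed to hold.

**Lemma 3.1** *Let $(x,y)$ and $(x',y')$ be distinct elements of $\Delta_i^+$ with $y\le y'$ and $x'>0$.*

1. *If $x/y\le x'/y'$ and $t_i(x',y')\ge0$, then $t_i(x,y)>0$.*
2. *If both pairs are stationary, then $x/y>x'/y'$.* ⋄

**Proof** 1. Let $\mu=x'/y'$. By RA and (9), $t_i(\mu y,y)\ge0$, strictly if $y<y'$. If $x=\mu y$, then $y<y'$ and we are done. If $x<\mu y$, apply LFH′ and (9).

2. Suppose $x/y\le x'/y'$. As the pairs are distinct, $x<x'\le m_i$. So (8) gives $t_i(x,y)\le0\le t_i(x',y')$, contradicting part 1. □

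Let

$$\ell_i:=\sup\big(\{0\}\cup\{\lambda\in\,]0,m_i[\ \mid t_i(\lambda,\lambda)>0\}\big)\in[0,+\infty].$$

**Lemma 3.2**

1. *If $0<y<\ell_i$, no pair $(x,y)$ is stationary. Moreover, $i$ is of type $I^+$ if and only if $\ell_i>0$.*
2. *If $y>0$ and $y\ge\ell_i$, there is exactly one stationary pair $(b_i(y),y)$. The function $b_i$ so defined is continuous.*
3. *If $0<\ell_i<+\infty$, then $b_i(\ell_i)=\ell_i$.* ⋄

**Proof** 1. Let $0<y<\ell_i$. There is $\lambda\in\,]y,m_i[$ with $t_i(\lambda,\lambda)>0$. By Lemma 3.1(1), $t_i(x,y)>0$ for all $x\in[0,y]$. As $y<m_i$, both statements follow.

2. Uniqueness follows from Lemma 3.1(2) with $y=y'$. For existence, let $w=\min(y,m_i)$.

- If $t_i(0,y)\le0$, then $(0,y)$ is stationary.
- If $t_i(0,y)>0\ge t_i(w,y)$, then $t_i(\cdot,y)$ has a zero, which gives a stationary pair.
- If $t_i(w,y)>0$, then $w=m_i$, for otherwise $w=y<m_i$ and continuity would give $\ell_i>y$. So $(m_i,y)$ is stationary.

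The function $b_i$ is locally bounded, and (8) is preserved under limits in $\Delta_i^+$. Together with uniqueness this gives continuity.

3. By continuity $t_i(\ell_i,\ell_i)\ge0$, with equality if $\ell_i<m_i$. □

**Definition 3.1** The *share function* of $i$ is given, with $1/{+\infty}=0$, by

$$s_i(y):=\begin{cases}b_i(y)/y&\text{if }y>0,\ y\ge\ell_i,\\ 1+1/y-1/\ell_i&\text{if }0<y<\ell_i.\end{cases}$$

Further, $\overline s_i:=s_i(0):=\lim_{y\downarrow0}s_i(y)$ and $\underline s_i:=\lim_{y\to+\infty}s_i(y)$. We write $\mathbf s(\mathbf y)=(s_i(y_i))_{i\in N}$, and put $b_i(y):=ys_i(y)$ for all $y>0$. ⋄

The second line assigns a share larger than one to the aggregates that admit no stationary pair. The limits exist by the monotonicity proved next.

**Proposition 3.1**

1. *For $y>0$ and $0\le x\le y$, the pair $(x,y)$ is stationary if and only if $x=ys_i(y)$.*
2. *The function $s_i:\mathbb R_+\to[0,+\infty]$ is continuous. If $0\le y<y'$ and $s_i(y')>0$, then $s_i(y)>s_i(y')$.*
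3. *If $i$ is of type $I^+$, then $\overline s_i=+\infty$; otherwise $\overline s_i\le1$. In both cases $b_i$ extends to a continuous real function on $\mathbb R_+$.*
4. *We have $\underline s_i=0$ if $m_i<+\infty$, or EC holds for $i$, or $t_i(0,y)\le0$ for some $y>0$.* ⋄

**Proof** 1. By Lemma 3.2, as $s_i>1$ on $]0,\ell_i[$.

2. For positive $y\ge\ell_i$, use Lemmas 3.1(2) and 3.2(2). On $]0,\ell_i[$ the function is continuous and strictly decreasing. The two pieces join with value $1$ by Lemma 3.2(3). The statements at $0$ follow by taking the monotone limit.

3. If $\ell_i>0$, then $b_i(y)\to1$ as $y\downarrow0$. If $\ell_i=0$, then $0\le b_i(y)\le y$.

4. In the first two cases $\ell_i$ is finite and $b_i$ is bounded. In the third case $s_i(y)=0$. □

### 3.4 Saturated Points

The following notion handles vanishing aggregates without reference to the values $t_i(0,0)$.

**Definition 3.2** A vector $\mathbf x\in\mathbb R^n_+$ is a *saturated point* if $\sigma=\mathbf s(G\mathbf x)$ satisfies $r(\sigma)\le1$ and $\mathbf x=D_\sigma G\mathbf x$. ⋄

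As $g_{ii}=1$, (M1) gives $\sigma_i\le r(\sigma)\le1$ for such a point.

**Lemma 3.3**

1. *The proper solutions of $\mathrm{AVI}(G)$ are the saturated points with $G\mathbf x\gg\mathbf 0$.*
2. *If $\mathbf x$ is saturated and $i$ is of type $I^+$, then $(G\mathbf x)_i>0$.*
3. *The point $\mathbf 0$ is saturated if and only if $r(\overline{\mathbf s})\le1$.* ⋄

**Proof** 1. Let $\mathbf x\ge\mathbf 0$, $\mathbf y=G\mathbf x\gg\mathbf 0$ and $\sigma=\mathbf s(\mathbf y)$. As $\mathbf x\le\mathbf y$, Proposition 3.1(1) shows that $\mathbf x$ is a solution if and only if $\mathbf x=D_\sigma\mathbf y$. In that case $GD_\sigma\mathbf y=\mathbf y$, so $r(\sigma)=1$ by (M2) and (M3).

2. By Proposition 3.1(3).

3. By definition. □

### 3.5 Semi-uniqueness, Existence and Uniqueness

**Theorem 3.1** *Suppose LFH′ and RA hold and $G$ is admissible. Then there is at most one saturated point.* ⋄

**Proof** Let $\mathbf x,\mathbf x'$ be saturated, with aggregates $\mathbf y,\mathbf y'$ and shares $\sigma,\sigma'$. If $y_i=y_i'$, then $x_i=x_i'$ and we put $k_i=0$. Otherwise put

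$$k_i=\frac{x_i'-x_i}{y_i'-y_i},\qquad q_i=\frac{\sigma_i'-\sigma_i}{y_i'-y_i}\le0.$$

Then $(I-D_{\mathbf k}G)(\mathbf x'-\mathbf x)=\mathbf 0$. By admissibility it suffices to prove $r(\mathbf k^+)<1$.

Consider $i$ with $k_i>0$. From $x_i=\sigma_iy_i$ and $x'_i=\sigma'_iy'_i$ we obtain

$$k_i=\sigma_i+q_iy_i'=\sigma_i'+q_iy_i.\tag{10}$$

So $\sigma_i>0$ and $\sigma_i'>0$, and Proposition 3.1(2) gives $q_i<0$. Split these indices into

$$\alpha=\{i\mid k_i>0,\ y_i'>0\},\qquad\beta=\{i\mid k_i>0,\ y_i'=0\}.$$

Let $\mathbf k^\alpha$ agree with $\mathbf k$ on $\alpha$ and vanish elsewhere, and define $\mathbf k^\beta$ likewise. For $i\in\alpha$, (10) gives $k_i<\sigma_i$. For $i\in\beta$ we have $y_i>0$, so (10) gives $k_i<\sigma_i'$. By Lemma 2.1, $r(\mathbf k^\alpha)<1$ and $r(\mathbf k^\beta)<1$.

If $i\in\beta$ and $j\in\alpha$, then $0=y_i'\ge g_{ij}x_j'$ and $x_j'=\sigma_j'y_j'>0$. Hence $g_{ij}=0$. So $(D_{\mathbf k^+}G)[\alpha\cup\beta]$ is block triangular, while the other rows of $D_{\mathbf k^+}G$ vanish. Thus

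$$r(\mathbf k^+)=\max\{r(\mathbf k^\alpha),r(\mathbf k^\beta)\}<1.\qquad\square$$

**Theorem 3.2** *Suppose LFH′ and RA hold. For every aggregation matrix $G$, a saturated point exists if and only if $r(\underline{\mathbf s})<1$.* ⋄

**Proof** '⇒': let $\sigma$ be the share vector of a saturated point. By Proposition 3.1(2), $\underline s_i<\sigma_i$ whenever $\underline s_i>0$. Apply Lemma 2.1.

'⇐': by continuity of $r$, fix $\tau\gg\underline{\mathbf s}$ with $r(\tau)<1$. Each $b_i$ is continuous on $\mathbb R_+$ and $b_i(y)/y\to\underline s_i$. So there is $c\ge0$ with $b_i(y)\le\tau_iy+c$ for all $i$ and $y\ge0$. Let

$$\mathbf w=(c+1)(I-D_\tau G)^{-1}\mathbf 1\gg\mathbf 0.$$

For $\varepsilon\in\,]0,1]$, the continuous map $\mathbf x\mapsto\big(b_i((G\mathbf x)_i)+\varepsilon\big)_{i\in N}$ sends the box $[\mathbf 0,\mathbf w]$ into itself, because $D_\tau G\mathbf w+(c+1)\mathbf 1=\mathbf w$. Brouwer's theorem gives a fixed point $\mathbf x^\varepsilon\gg\mathbf 0$. With $\sigma^\varepsilon=\mathbf s(G\mathbf x^\varepsilon)$,

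$$\mathbf x^\varepsilon=D_{\sigma^\varepsilon}G\mathbf x^\varepsilon+\varepsilon\mathbf 1.$$

By (M2), $r(\sigma^\varepsilon)\le1$, and hence $\sigma^\varepsilon\le\mathbf 1$.

Along some sequence $\varepsilon\downarrow0$, $\mathbf x^\varepsilon$ converges, say to $\mathbf x$. By Proposition 3.1(2), $\sigma^\varepsilon\to\sigma:=\mathbf s(G\mathbf x)$. So $\sigma\le\mathbf 1$, $r(\sigma)\le1$ and $\mathbf x=D_\sigma G\mathbf x$. □

**Theorem 3.3** *Suppose LFH′ and RA hold and $G$ is admissible, for example symmetric and positive semidefinite.*

1. *$\mathrm{AVI}(G)$ has at most one proper solution.*
2. *If $G\gg0$, then $\mathrm{AVI}(G)$ has a nonzero solution if and only if $r(\underline{\mathbf s})<1<r(\overline{\mathbf s})$. It then has exactly one.*
3. *If every $i$ is of type $I^+$, then $\mathrm{AVI}(G)$ has a proper solution if and only if $r(\underline{\mathbf s})<1$.* ⋄

**Proof** 1. By Lemma 3.3(1) and Theorem 3.1.

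2. By Lemma 3.3(1), the nonzero solutions are the nonzero saturated points. By Theorem 3.1, there is one exactly when a saturated point exists and $\mathbf 0$ is not saturated. Apply Theorem 3.2 and Lemma 3.3(3).

3. By Lemma 3.3(1,2), the proper solutions are all the saturated points. Apply Theorem 3.2. □

For $G=J$ the condition in part 2 reads $\sum_i\underline s_i<1<\sum_i\overline s_i$. The boundary assumptions of [19] force extreme cases of it. By Proposition 3.1(4), EC gives $\underline s_i=0$, and so does the assumption that $t_i(0,y)<0$ for large $y$. By Proposition 3.1(3), one index of type $I^+$ makes the right-hand sum infinite. Under EC and with no such index we recover the condition of [19, Theorem 4.3(3)].

### 3.6 Sufficient and Necessary Conditions

Admissibility cannot be weakened, even for smooth problems.

**Theorem 3.4** *For an aggregation matrix $G$ the following statements are equivalent.*

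*(a) $G$ is admissible.*

*(b) For all $X_i$ and $t_i$ as in Sect. 3.1 that satisfy LFH′ and RA, $\mathrm{AVI}(G)$ has at most one proper solution.*

*(c) For $\mathbf X=\mathbb R^n_+$ and all $C^\infty$ functions $t_i$ that satisfy LFH, DIR, EC and $t_i(0,0)>0$, $\mathrm{AVI}(G)$ has finitely many solutions.*

*If $G$ is symmetric, they hold if and only if $G$ is positive semidefinite.* ⋄

**Proof** '(a) ⇒ (b)': this is Theorem 3.3(1).

'(b) ⇒ (c)': LFH′ and RA hold. As $t_i(0,0)>0$, the pair $(0,0)$ is not stationary, so every solution is proper.

'(c) ⇒ (a)': suppose $G$ is not admissible. Fix $\mathbf k$ with $r(\mathbf k^+)<1$ and $\mathbf u\ne\mathbf 0$ with $\mathbf u=D_{\mathbf k}G\mathbf u$. Put

$$\mathbf v=(I-D_{\mathbf k^+}G)^{-1}\mathbf 1\ge\mathbf 1,\qquad\mathbf a=\mathbf v-D_{\mathbf k}G\mathbf v\ge\mathbf 1.$$

Fix $Y>\max_i(G\mathbf v)_i$. Choose a concave nondecreasing $C^\infty$ function $\varphi:\mathbb R\to\mathbb R$, bounded above, with $\varphi(y)=y$ for $y\le Y$. Then $0\le y\varphi'(y)\le\varphi(y)$ for $y\ge0$. Define

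$$t_i(x,y)=a_i+k_i\varphi(y)-x.\tag{11}$$

LFH, EC and $t_i(0,0)>0$ are clear. At a zero with $x>0$,

$$xD_1t_i+yD_2t_i=-x+k_iy\varphi'(y).$$

This is at most $-x$ if $k_i\le0$, and at most $-x+k_i\varphi(y)=-a_i$ if $k_i>0$. So DIR holds.

For small $|\varepsilon|$, the vector $\mathbf x=\mathbf v+\varepsilon\mathbf u$ is positive and satisfies $G\mathbf x\le Y\mathbf 1$. Hence $\mathbf T(\mathbf x)=\mathbf x-D_{\mathbf k}G\mathbf x-\mathbf a=\mathbf 0$. Thus there is a continuum of solutions.

The last statement is Theorem 2.1. □

### 3.7 Computation

For symmetric positive semidefinite $G$, a concave programme takes the place of the scalar fixed point problem of the SS-technique. For $\mu\in[0,1]$ let

$$V_i(\mu):=\inf_{y\ge0}\Big(\mu y^2-2\int_0^yb_i(\xi)\,d\xi\Big)\in[-\infty,0].$$

As an infimum of affine functions, $V_i$ is concave. It does not depend on $G$.

**Theorem 3.5** *Suppose LFH′ and RA hold, $G$ is symmetric and positive semidefinite, and $r(\underline{\mathbf s})<1$. Let $\mathbf x^\star$ be the saturated point. Then*

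$$\Sigma:=\{\sigma\in\mathbb R^n_+\mid\sigma\le\overline{\mathbf s},\ r(\sigma)\le1\}$$

*is compact and convex, and $\sigma^\star=\mathbf s(G\mathbf x^\star)$ is the unique maximiser of $\sum_iV_i(\sigma_i)$ on $\Sigma$. Moreover, $x_i^\star=0$ if $\sigma_i^\star=0$, and $x_i^\star=\sigma_i^\star s_i^{-1}(\sigma_i^\star)$ otherwise.* ⋄

**Proof** With $H=G^{1/2}$, the inequality $r(\sigma)\le1$ says that $I-HD_\sigma H$ is positive semidefinite. So $\Sigma$ is a closed convex subset of $[0,1]^n$, and it contains $\sigma^\star$. Let $\mathbf y^\star=G\mathbf x^\star$. For $\sigma\in\Sigma$,

$$\sum_i\sigma_i(y_i^\star)^2=H\mathbf x^\star\cdot(HD_\sigma H)H\mathbf x^\star\le\mathbf x^\star\cdot G\mathbf x^\star=\sum_i\sigma_i^\star(y_i^\star)^2.\tag{12}$$

The function of $y$ in the definition of $V_i(\mu)$ has derivative $2y(\mu-s_i(y))$ for $y>0$. As $s_i$ is nonincreasing, $y_i^\star$ minimises it when $\mu=\sigma_i^\star$. Hence $V_i(\sigma_i^\star)$ is finite and

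$$V_i(\sigma_i)\le V_i(\sigma_i^\star)+(\sigma_i-\sigma_i^\star)(y_i^\star)^2.\tag{13}$$

By (12) and (13), $\sigma^\star$ is a maximiser.

For any maximiser $\sigma$, equality holds in (13), so $y_i^\star$ also is a minimiser for $\mu=\sigma_i$. If $y_i^\star>0$, this gives $\sigma_i=s_i(y_i^\star)=\sigma_i^\star$. If $y_i^\star=0$, it gives $\sigma_i\ge\overline s_i$, so $\sigma_i=\overline s_i=\sigma_i^\star$.

The last statement holds because $s_i$ is injective where it is positive. □

## 4 Variational Inequalities and Nash Equilibria

### 4.1 Setting

Consider a game $\Gamma$ with player set $N$, strategy sets $X_i$ as in Sect. 3.1 and payoffs

$$f_i(\mathbf x)=F_i\Big(x_i,\sum_{j\ne i}g_{ij}x_j\Big),\qquad F_i:X_i\times\mathbb R_+\to\mathbb R.$$

Adapting [19], we call $\Gamma$ *almost smooth* if $D_1F_i(x,z)$ exists in $\mathbb R$ for $(x,z)\ne(0,0)$, and in $\mathbb R\cup\{+\infty\}$ at $(0,0)$. Its *marginal reductions* are

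$$t_i(x,y):=D_1F_i(x,y-x),$$

where an infinite value at $(0,0)$ is replaced by $1$. A strategy profile $\mathbf x$ is *proper* if $G\mathbf x\gg\mathbf 0$.

### 4.2 Associated Variational Inequality

**Proposition 4.1** *Suppose $\Gamma$ is almost smooth and its marginal reductions are continuous on $\Delta_i^+$ and satisfy LFH′ and RA.*

1. *A proper strategy profile is a Nash equilibrium if and only if it solves $\mathrm{AVI}(G)$.*
2. *If $t_i(0,0)>0$ or $i$ is of type $I^+$, then $(G\mathbf x)_i>0$ at every Nash equilibrium $\mathbf x$.* ⋄

**Proof** We first note that if $F_i(\cdot,0)$ is strictly increasing on $]0,a]$, then

$$F_i(0,0)<F_i(a,0).\tag{14}$$

Indeed, either the derivative at $0$ is finite and $F_i(\cdot,0)$ is continuous there, or it is $+\infty$ and $F_i(\xi,0)>F_i(0,0)$ for small $\xi>0$.

1. At a proper equilibrium, (8) is the first-order condition. Conversely, let $\mathbf x$ be a proper solution. Fix $i$, and put $z=(G\mathbf x)_i-x_i$ and $h=F_i(\cdot,z)$. For $\xi<\xi'$ in $X_i$ with $\xi+z>0$ we have $\xi/(\xi+z)\le\xi'/(\xi'+z)$. So Lemma 3.1(1) gives

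$$h'(\xi')\ge0\Rightarrow h'(\xi)>0.$$

Together with (8), this shows that $h'(\xi)>0$ for $0<\xi<x_i$ and $h'(\xi)<0$ for $\xi>x_i$. If $z>0$, then $h$ is continuous, so $x_i$ maximises $h$. If $z=0$, then $x_i>0$ maximises $h$ on $X_i\setminus\{0\}$, and (14) covers the remaining point.

2. If $(G\mathbf x)_i=0$, then $0$ maximises $F_i(\cdot,0)$. This excludes $t_i(0,0)>0$. By (14) it also excludes type $I^+$. □

**Theorem 4.1** *Suppose $\Gamma$ is as in Proposition 4.1 and $G$ is admissible.*

1. *$\Gamma$ has at most one proper Nash equilibrium.*
2. *If $G\gg0$, then $\Gamma$ has exactly one nonzero Nash equilibrium if $r(\underline{\mathbf s})<1<r(\overline{\mathbf s})$, and no nonzero one otherwise.*
3. *If every player is of type $I^+$, then $\Gamma$ has exactly one Nash equilibrium if $r(\underline{\mathbf s})<1$, and none otherwise.*

*For every aggregation matrix that is not admissible, some game with $\mathbf X=\mathbb R^n_+$ and $C^\infty$ payoffs satisfies LFH, DIR, EC and $t_i(0,0)>0$, and has a continuum of proper Nash equilibria.* ⋄

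**Proof** Parts 1–3 follow from Theorem 3.3 and Proposition 4.1. For the last statement take $t_i$ from (11), put $F_i(x,z)=\int_0^xt_i(\xi,\xi+z)\,d\xi$, and apply Proposition 4.1(1). □

For $G=J$, part 2 and the remarks after Theorem 3.3 give [19, Theorem 5.1(2)], without its assumption (e) on $t_i(0,0)$. By the last statement, that theorem remains true with a positive aggregation matrix $G$ in place of $J$ if and only if $G$ is admissible.

### 4.3 Application to Undirected Networks

Let $W$ be symmetric and nonnegative with zero diagonal. Suppose player $i$ has the unique best reply $R_i((W\mathbf x)_i)$, where $R_i:\mathbb R_+\to\mathbb R_+$.

**Proposition 4.2** *Let $\kappa>0$ with $\kappa\ge-\lambda_{\min}(W)$. Suppose every $R_i$ is continuous, $R_i(0)>0$, and*

*(a) $z\mapsto z+\kappa R_i(z)$ is strictly increasing;*

*(b) $R_i(z)/z>R_i(z')/z'$ whenever $0<z<z'$ and $R_i(z')>0$.*

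*Let $\omega_i=\lim_{z\to+\infty}R_i(z)/z$. Then there is exactly one Nash equilibrium if $\rho(D_\omega W)<1$, and none otherwise.* ⋄

**Proof** The aggregation matrix $G=I+W/\kappa$ is symmetric and positive semidefinite. Put $\mathbf X=\mathbb R^n_+$ and

$$t_i(x,y)=R_i(\kappa(y-x))-x.$$

As $R_i\ge0$, the stationary pairs are the zeros of $t_i$. So the solutions of $\mathrm{AVI}(G)$ are the equilibria. As $R_i(0)>0$, they are proper and every $i$ is of type $I^+$.

With $z=\kappa(y-x)$ we have $t_i(x,y)=R_i(z)+z/\kappa-y$. So (a) implies LFH′. RA is clear for $\mu=1$. For $\mu<1$ and $z=\kappa(1-\mu)\lambda$,

$$t_i(\mu\lambda,\lambda)=z\Big(\frac{R_i(z)}z-\frac{\mu}{\kappa(1-\mu)}\Big),$$

so (b) implies RA.

The pairs $(R_i(z),R_i(z)+z/\kappa)$ are stationary, whence $\underline s_i=\kappa\omega_i/(1+\kappa\omega_i)$. Therefore $D_{\underline{\mathbf s}}G\mathbf v\ll\mathbf v$ is equivalent to $D_\omega W\mathbf v\ll\mathbf v$. By (M2), $r(\underline{\mathbf s})<1$ if and only if $\rho(D_\omega W)<1$. Apply Theorem 3.3(3). □

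Nonincreasing best replies satisfy (b), and for them we recover the lowest eigenvalue condition of [1]. Nondecreasing best replies satisfy (a), and if they are concave with $R_i(0)>0$, they satisfy (b); compare [15]. The proposition allows both kinds of players in one network, as well as hump-shaped best replies with arbitrarily steep rising parts.

The bound on $\kappa$ is sharp. Suppose $\kappa<\lambda:=-\lambda_{\min}(W)$, and take $R_i(z)=\max\{1+((W\mathbf 1)_i-z)/\lambda,0\}$. Then (a) and (b) hold. Yet if $W\mathbf u=-\lambda\mathbf u$, then $\mathbf 1+\varepsilon\mathbf u$ is an equilibrium for all small $|\varepsilon|$.

### 4.4 Application to Cournot Equilibria

Let $g_{ij}$ measure how closely product $j$ substitutes for product $i$, and let

$$f_i(\mathbf x)=x_i\,p_i\big((G\mathbf x)_i\big)-c_i(x_i),$$

with revenue $0$ at $x_i=0$. We make two assumptions.

- The price function $p_i:\,]0,+\infty[\,\to\,]0,+\infty[$ is continuously differentiable with $p_i'<0$, and $\eta_i(y)=-yp_i'(y)/p_i(y)$ is nondecreasing.
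- The cost function $c_i:X_i\to\mathbb R$ is convex and continuously differentiable, with $c_i'(x)>0$ for $x>0$.

**Proposition 4.3** *Suppose $G$ is admissible.*

1. *This oligopoly has at most one proper equilibrium.*
2. *Suppose $p_i(y)=y^{-\eta_i}$ with constants $\eta_i>0$. Then there is at most one equilibrium, and there is one if every $\eta_i<1$. If $G\gg0$, there is one if and only if $r(1/\eta_1,\dots,1/\eta_n)>1$.* ⋄

**Proof** 1. We have $D_1F_i(0,0)=\lim_{y\downarrow0}p_i(y)-c_i'(0)$, so the game is almost smooth. On $\Delta_i^+$,

$$t_i(x,y)=p_i(y)+xp_i'(y)-c_i'(x).$$

This is continuous and strictly decreasing in $x$, which gives LFH′. The function

$$\frac{t_i(\mu\lambda,\lambda)}{p_i(\lambda)}=1-\mu\eta_i(\lambda)-\frac{c_i'(\mu\lambda)}{p_i(\lambda)}$$

is strictly decreasing in $\lambda$, which gives RA. Apply Theorem 4.1(1).

2. Now $D_1F_i(0,0)=+\infty$, so every equilibrium is proper by Proposition 4.1(2). If $m_i=+\infty$, then EC holds for $i$, since $t_i(x,y)\le x^{-\eta_i}-c_i'(x)$ for $x>0$. So $\underline{\mathbf s}=\mathbf 0$ by Proposition 3.1(4).

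If $\eta_i<1$, then $i$ is of type $I^+$. So Theorem 4.1(3) gives existence when every $\eta_i<1$.

If $\eta_i\ge1$, then $\ell_i=0$. For small $y>0$ we have $t_i(0,y)>0$ and $y<m_i$, so $t_i(b_i(y),y)=0$. This equation reads

$$1-\eta_is_i(y)=y^{\eta_i}c_i'(b_i(y)).$$

Hence $\overline s_i=1/\eta_i$.

Thus $r(\overline{\mathbf s})=r(1/\eta_1,\dots,1/\eta_n)$ if every $\eta_i\ge1$. If some $\eta_i<1$, both quantities exceed $1$. Apply Theorem 4.1(2). □

For example, locate the products at points $a_i\in\mathbb R^d$ and let $g_{ij}=\exp(-\|a_i-a_j\|^2)$, a positive semidefinite kernel. With a common exponent $\eta$, there is a unique equilibrium if $\eta<\rho(G)$, and none otherwise. For $\eta=1$, $X_i=\mathbb R_+$ and $c_i(x)=x$, the best reply to $z>0$ is $\max\{\sqrt z-z,0\}$, which is neither monotone nor Lipschitz.

## 5 Conclusions

The crossing assumptions LFH′ and RA do not need a common aggregate. They guarantee at most one proper solution exactly for the admissible aggregation matrices, and the symmetric ones among these are the positive semidefinite ones. For admissible $G$ we obtained exact existence criteria when $G$ is positive and when every index is of type $I^+$.

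In the remaining cases the saturated point is the only candidate for a proper solution, but we have no closed criterion for its properness. We also have not extended the results of [19] that use radial assumptions weaker than RA, such as its Theorem 4.4.

## Appendix A: Various Types of Matrices

A real square matrix is a *P-matrix* ($P_0$*-matrix*) if its principal minors are positive (nonnegative). It is *totally nonnegative* if all its minors are nonnegative. It is a *nonsingular M-matrix* if it equals $cI-B$ with $B\ge0$ and $c>\rho(B)$. If $A[\alpha]$ is invertible and $\beta=N\setminus\alpha$, then

$$A/\alpha:=A_{\beta\beta}-A_{\beta\alpha}A[\alpha]^{-1}A_{\alpha\beta}.$$

By convention $A/\emptyset=A$ and $\det A[\emptyset]=1$. For (M1)–(M6) see [3, 12]; (M7) is due to Whitney [21].

- **(M1)** The spectral radius is continuous. If $|A|\le B$, then $\rho(A)\le\rho(B)$. If $B\ge0$, then $\rho(B)$ is an eigenvalue of $B$ and $\rho(B[\alpha])\le\rho(B)$.
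- **(M2)** Let $B\ge0$. If $B\mathbf v\le\mathbf v$ for some $\mathbf v\gg\mathbf 0$, then $\rho(B)\le1$. Also, $\rho(B)<1$ if and only if $B\mathbf v\ll\mathbf v$ for some $\mathbf v\gg\mathbf 0$.
- **(M3)** If $\rho(A)<1$, then $\det(I-A)>0$ and $(I-A)^{-1}=\sum_{m\ge0}A^m$. Always $\rho(AB)=\rho(BA)$ and $\det(I-AB)=\det(I-BA)$.
- **(M4)** $\det(I+D_{\mathbf d}A)=\sum_\alpha\det A[\alpha]\prod_{i\in\alpha}d_i$. In particular, $A+\varepsilon I$ is a P-matrix if $A$ is a $P_0$-matrix and $\varepsilon>0$.
- **(M5)** $\det A=\det A[\alpha]\det(A/\alpha)$. The number $(A/\alpha)_{ij}\det A[\alpha]$ is the determinant of $A[\alpha]$ bordered by row $i$ and column $j$ of $A$. Whenever the inverses exist, $(A/\gamma)/(\alpha\setminus\gamma)=A/\alpha$ for $\gamma\subseteq\alpha$, and $(A/\alpha)^{-1}=A^{-1}[N\setminus\alpha]$.
- **(M6)** Principal submatrices of a nonsingular M-matrix are nonsingular M-matrices. The inverse of a nonsingular M-matrix is a nonnegative P-matrix.
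- **(M7)** Every totally nonnegative matrix is a limit of matrices all of whose minors are positive.

## Appendix B: Complexity Issues

**Proof of Theorem 2.2(4)** Deciding whether an integer matrix is a P-matrix is coNP-complete [7]. Let $M$ be a $q\times q$ integer matrix, let $\mu=\max_{i,j}|M_{ij}|$, and let $C=I+J$ be of the same size. On the index set $N=\{1,\dots,q,1',\dots,q'\}$ define

$$G=G(\varepsilon)=\begin{pmatrix}C+\varepsilon(M-\varepsilon I)&C\\C&C\end{pmatrix}.$$

Put $L=2\,(2q)!\,(\mu+3)^{2q}$ and $\varepsilon_0=1/(2L)$. The matrix $G(\varepsilon_0)$ is positive and can be computed in polynomial time. By Proposition 2.1(3), dividing each row by its diagonal entry does not affect admissibility. So it suffices to show that $G(\varepsilon_0)$ is admissible if and only if $M$ is a P-matrix.

For non-empty $\alpha\subseteq N$, let $\bar\alpha$ be the set of $i\in\{1,\dots,q\}$ with $i\in\alpha$ or $i'\in\alpha$. Let $\gamma$ be the set of those with $i\in\alpha$ and $i'\in\alpha$. For each $i\in\gamma$, subtract row $i'$ from row $i$ and column $i'$ from column $i$, and call the result $\tilde G$. These operations change neither $\det G[\alpha]$ nor $G/\alpha$. We have

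$$\tilde G[\gamma]=\varepsilon(M-\varepsilon I)[\gamma],\qquad\tilde G[N\setminus\gamma]=G[N\setminus\gamma].$$

The remaining entries are $O(\varepsilon)$, and they vanish when the index outside $\gamma$ is primed.

*Case where $M$ is not a P-matrix.* By (M4), $\det(M-\varepsilon_0I)[\gamma]<0$ for some $\gamma$. Let $\alpha$ consist of both copies of $\gamma$. Then $\tilde G[\alpha]$ is block diagonal, and

$$\det G(\varepsilon_0)[\alpha]=\varepsilon_0^{\#\gamma}\det(M-\varepsilon_0I)[\gamma]\,\det C[\gamma]<0.$$

By Proposition 2.1(1), $G(\varepsilon_0)$ is not admissible.

*Case where $M$ is a P-matrix.* Fix $\alpha\ne\emptyset$ and let $\varepsilon\downarrow0$. Then $\det\tilde G[\gamma]>0$ for small $\varepsilon$, and $\tilde G[\gamma]^{-1}=O(1/\varepsilon)$. Hence

$$\tilde G/\gamma=G(0)[N\setminus\gamma]+O(\varepsilon).$$

The set $\alpha\setminus\gamma$ contains exactly one copy of each element of $\bar\alpha$. So $(\tilde G/\gamma)[\alpha\setminus\gamma]$ tends to the positive definite matrix $C[\bar\alpha]$. By (M5), $\det G[\alpha]>0$ for small $\varepsilon$.

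Also by (M5), the entry of $G/\alpha$ at copies of $j$ and $l$ tends to

$$c_{jl}-C_{j\bar\alpha}\,C[\bar\alpha]^{-1}C_{\bar\alpha l}=\begin{cases}0&\text{if }j\in\bar\alpha\text{ or }l\in\bar\alpha,\\ c_{jl}-\dfrac{\#\bar\alpha}{1+\#\bar\alpha}&\text{otherwise.}\end{cases}$$

This limit lies in $[0,c_{jl}[$, while the corresponding entry of $G$ tends to $c_{jl}$. Therefore all the expressions

$$\det G[\alpha],\qquad\big(g_{uv}\pm(G/\alpha)_{uv}\big)\det G[\alpha]\quad(u,v\notin\alpha)$$

are positive for small $\varepsilon>0$.

By (M5), each of them is a polynomial in $\varepsilon$ with integer coefficients whose absolute values sum to at most $L$. Its lowest nonzero coefficient, say of degree $m$, is thus at least $1$. So its value at $\varepsilon_0$ is at least $\varepsilon_0^m(1-L\varepsilon_0)>0$. Hence $G(\varepsilon_0)$ is a P-matrix satisfying Lemma 2.2(a), and it is admissible. □

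## References

1. Allouch, N.: On the private provision of public goods on networks. J. Econ. Theory **157**, 527–552 (2015)
2. Belhaj, M., Bramoullé, Y., Deroïan, F.: Network games under strategic complementarities. Games Econ. Behav. **88**, 310–319 (2014)
3. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
4. Bramoullé, Y., Kranton, R., D'Amours, M.: Strategic interaction and networks. Am. Econ. Rev. **104**, 898–930 (2014)
5. Brezis, H., Oswald, L.: Remarks on sublinear elliptic equations. Nonlinear Anal. **10**, 55–64 (1986)
6. Cornes, R., Hartley, R.: The geometry of aggregative games. Economics Discussion Paper EDP-0514, University of Manchester (2005)
7. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
8. Engel, G.M., Schneider, H.: The Hadamard–Fischer inequality for a class of matrices defined by eigenvalue monotonicity. Linear Multilinear Algebra **4**, 155–176 (1976)
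9. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
10. Friedland, S.: Convex spectral functions. Linear Multilinear Algebra **9**, 299–316 (1981)
11. Hofbauer, J., Sigmund, K.: Evolutionary Games and Population Dynamics. Cambridge University Press, Cambridge (1998)
12. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press, Cambridge (2013)
13. Itaya, J.I., von Mouche, P.H.M.: Equilibrium uniqueness in aggregative games: very practical conditions. Optim. Lett. **16**, 2033–2058 (2022)
14. Johari, R., Tsitsiklis, J.N.: Efficiency loss in a network resource allocation game. Math. Oper. Res. **29**, 407–435 (2004)
15. Kennan, J.: Uniqueness of positive fixed points for increasing concave functions on $\mathbb R^n$: an elementary result. Rev. Econ. Dyn. **4**, 893–899 (2001)
16. Parise, F., Ozdaglar, A.: A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. Games Econ. Behav. **114**, 47–82 (2019)
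17. Selten, R.: Preispolitik der Mehrproduktenunternehmung in der statischen Theorie. Springer, Berlin (1970)
18. Szidarovszky, F.: On the oligopol game. Technical Report 1970-1, Karl Marx University of Economics, Budapest (1970)
19. von Mouche, P.H.M., Szidarovszky, F.: Aggregative variational inequalities. J. Optim. Theory Appl. **196**, 1056–1092 (2023)
20. von Mouche, P.H.M., Szidarovszky, F.: Aggregative games with discontinuous payoffs at the origin. Math. Soc. Sci. **129** (2024)
21. Whitney, A.M.: A reduction theorem for totally positive matrices. J. Anal. Math. **2**, 88–92 (1952)
22. Zenou, Y., Zhou, J.: Network games made simple. CEPR Discussion Paper DP17542 (2022)
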